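# Nominal Shrinking Horizon Linear MPC with Sharp Worst-Case Limits on Adjusting the Terminal Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal weight schedules under which shrinking horizon Model Predictive Control (SH-MPC), once inside its terminal set, is certain to finish there are characterized. The setting consists of linear plants of any dimension, convex input constraints, quadratic costs with a control Lyapunov terminal cost, exact solutions, and no disturbances. The worst-case terminal error of every schedule is shown to equal the value of a small convex program. A nonincreasing schedule is safe if and only if its last weight is at least $w^2/(4w-2)$, where $w$ is the larger of its first weight and one. Alternating between any two weights makes the worst-case error exponential in the horizon $N$. The error remains bounded for fluctuations of the log-weight of order $1/\sqrt N$, and no larger. Without input constraints the threshold is $\pi^2/\ln N$, with a sharp constant.

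*Key words:* Model Predictive Control, Shrinking Horizon, Terminal Cost, Worst-Case Analysis

## 1 Introduction

Shrinking horizon Model Predictive Control (SH-MPC) steers a plant into a terminal set by a fixed deadline, re-solving an Optimal Control Problem (OCP) over the time that remains. The terminal constraint is often replaced by a weighted terminal cost. The justification, due to Limon et al. [9] and used for SH-MPC in [8], is that an optimal trajectory which visits the terminal set also ends in it. This property is proved in [9] for a constant weight of at least one.

In [14], van Leeuwen and Kolmanovsky propose lowering the weight during the maneuver to improve the conditioning of the OCP. Their analysis forbids increases, limits the rate of decrease, and freezes the weight inside the terminal set. This raises the question of which weight schedules actually preserve the property above.

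For receding horizons, sufficient conditions for changing the cost online are given in [1,11], and a constant weight on a finite tail is treated in [12]. Exact worst-case bounds have been obtained from convex programs for MPC without terminal conditions [6], for first-order methods [3], and for unconstrained finite-horizon regulators [2]. We adopt that approach. In [2], however, each trajectory is optimal for one fixed cost, whereas here the cost changes along the trajectory.

This paper answers the question for linear plants with convex input constraints and a quadratic control Lyapunov terminal cost, assuming exact solutions and no disturbances.

- The worst-case terminal error of any schedule is the value of a convex program in $2N+2$ scalars (Theorem 1).
- A nonincreasing schedule is safe or unsafe according to its endpoints alone (Theorem 2). For constant weights the exact threshold is $1/2$, in place of the value one in [9]. Some lower limit is needed: the reachable set estimate that [14] uses for all positive weights can fail for small ones.
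- Alternating between two weights, even two that are safe when held constant, gives a worst-case error exponential in $N$. The exact rate is found (Theorem 3).
- Without input constraints, the log-weight may fluctuate in a band of width $c/\ln N$ with bounded error if $c<\pi^2$, but not if $c>\pi^2$ (Theorem 4).

All worst cases are taken over plants of every dimension, and the extremal plants grow with $N$. The thresholds $1/2$ and $\pi^2$ remain sharp when the terminal cost must solve the Riccati equation, as in [14]. The other constants are shown to be sharp only for general control Lyapunov terminal costs.

Notation: The integers in $[a,b]$ are denoted by $\mathbb Z_{[a,b]}$, and $\|x\|_W^2=x^TWx$. Unmarked norms are Euclidean or spectral. For $Z=(r,t)$, $Z'=(r',t')$ and $w>0$, we write $\langle Z,Z'\rangle_w=rr'+wtt'$ and $|Z|_w^2=\langle Z,Z\rangle_w$.

## 2 Preliminaries and the Gain of a Schedule

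The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mathcal U\subseteq\mathbb R^m,\qquad k\in\mathbb Z_{[0,N-1]}. \tag{1}$$
Let $l(x,u)=\|x\|_Q^2+\|u\|_R^2$, $F(x)=\|x\|_P^2$ and $\Omega=\{x\mid F(x)\le\alpha\}$. A *schedule* is a sequence $\omega=(\omega_0,\dots,\omega_{N-1})$ of positive weights. At instant $k$ the controller solves
$$\min_{\xi,\mu}\ \omega_kF(\xi_N)+\sum_{i=k}^{N-1}l(\xi_i,\mu_i)\quad\text{s.t.}\quad \xi_k=x_k,\quad \xi_{i+1}=A\xi_i+B\mu_i,\quad \mu_i\in\mathcal U, \tag{2}$$
and applies $u_k=\mu_k$. We call the sum in (2) the running cost.

**Assumption 1.** $Q,R,P\succ0$, $\alpha>0$, and $\mathcal U$ is a closed convex neighborhood of the origin.

**Assumption 2.** For each $x\in\Omega$ there is $u\in\mathcal U$ with $F(Ax+Bu)+l(x,u)\le F(x)$.

A *design* is a tuple $(A,B,Q,R,P,\mathcal U,\alpha)$, of any dimensions, that satisfies both assumptions. It is *unconstrained* if $\mathcal U=\mathbb R^m$. It is a *Riccati design* if $P$ solves the discrete algebraic Riccati equation for $(A,B,Q,R)$.

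The *gain* of a schedule is
$$\mathcal G(\omega)=\sup\ F(x_N)/F(x_0), \tag{3}$$
where $x_N$ is the closed-loop terminal state and the supremum is over all designs and all $x_0\in\Omega\setminus\{0\}$. The supremum over unconstrained designs is denoted by $\mathcal G_u(\omega)$.

A schedule is *safe* if $x_0\in\Omega$ implies $x_N\in\Omega$ for every design. Since $\alpha$ can be reduced to $F(x_0)$ without affecting (2) or the assumptions, safety is equivalent to $\mathcal G(\omega)\le1$. If a trajectory first enters $\Omega$ at instant $k$, the results apply to $(\omega_k,\dots,\omega_{N-1})$. Upper bounds on the gain also cover weights chosen online, because they hold for whichever schedule is realized.

### 2.1 Basic Properties

Fix $x_0$. For an input sequence $\mathbf u\in\mathcal U^N$, let $Z(\mathbf u)=(r,t)\in\mathbb R^2_{\ge0}$, where $r^2$ is its running cost and $t^2$ is the value of $F$ at its terminal state. Its cost under weight $w$ is then $|Z(\mathbf u)|_w^2$. If $x_0\in\Omega$, applying Assumption 2 repeatedly produces a sequence $\mathbf u^{-1}$ with
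$$|Z(\mathbf u^{-1})|_1^2\le F(x_0). \tag{4}$$

**Lemma 1.** If $\mathbf u$ minimizes $|Z(\cdot)|_w^2$ over a convex set containing $\mathbf u'$, then $\langle Z(\mathbf u),Z(\mathbf u')-Z(\mathbf u)\rangle_w\ge0$.

**PROOF.** We have $Z=(\|a\|,\|y\|)$, where $a$ stacks the vectors $Q^{1/2}x_i$, $R^{1/2}u_i$ and $y=P^{1/2}x_N$. Both are affine in the inputs. First-order optimality gives $\|a\|^2+w\|y\|^2\le a^Ta'+wy^Ty'$. Apply the Cauchy–Schwarz inequality to each term on the right. □

The next lemma is the usual device for writing a time-varying plant as a time-invariant one.

**Lemma 2.** Consider time-varying data $A_k,B_k,Q_k,R_k,\mathcal U_k$, $k\in\mathbb Z_{[0,N-1]}$, together with $P_0,\dots,P_N$ and $\alpha$, satisfying Assumption 1 at each stage. Dimensions may depend on $k$. Suppose that whenever $\|x\|_{P_k}^2\le\alpha$, some $u\in\mathcal U_k$ satisfies
$$\|A_kx+B_ku\|_{P_{k+1}}^2+\|x\|_{Q_k}^2+\|u\|_{R_k}^2\le\|x\|_{P_k}^2. \tag{5}$$
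Then some design reproduces the SH-MPC closed loop of these data with terminal costs $\omega_k\|\cdot\|^2_{P_N}$, and its initial and terminal values of $F$ are $\|x_0\|_{P_0}^2$ and $\|x_N\|_{P_N}^2$. It is a Riccati design if the $P_k$ obey the Riccati recursion.

**PROOF.** Use the state $(x^0,\dots,x^N)$ and the input $(u^0,\dots,u^{N-1})\in\prod_k\mathcal U_k$. The update sets block $0$ to zero and block $k+1$ to $A_kx^k+B_ku^k$. Take
$$P=\operatorname{blkdiag}(P_0,\dots,P_N),\quad Q=\operatorname{blkdiag}(Q_0,\dots,Q_{N-1},P_N),\quad R=\operatorname{blkdiag}(R_0,\dots,R_{N-1}).$$
Summing (5) gives Assumption 2, and the Riccati equation reduces blockwise to the recursion.

Start in block $0$. Problem (2) separates according to the difference between block index and time. The part with difference zero is the time-varying OCP. Every other part starts from zero and optimally remains there. □

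## 3 Dynamic Adjustment of the Terminal Weight

### 3.1 The Exact Gain

Call points $Z_k=(r_k,t_k)\in\mathbb R^2_{\ge0}$, $k\in\mathbb Z_{[-1,N-1]}$, a *chain* for $\omega$ if
$$\langle Z_k,Z_j-Z_k\rangle_{\omega_k}\ge0,\qquad k\in\mathbb Z_{[0,N-1]},\quad j\in\mathbb Z_{[k-1,N-1]}. \tag{6}$$
Positive multiples of a chain are chains.

One family will be used twice. Choose any $\omega_{-1}>0$ and scalars $a_k>0$, and put
$$Z_k=a_k\big(\omega_k^{1/4},\omega_k^{-1/4}\big),\qquad c_{k,j}=\cosh\big(\tfrac14\ln(\omega_j/\omega_k)\big). \tag{7}$$
Then $\langle Z_k,Z_j\rangle_{\omega_k}=2\sqrt{\omega_k}\,a_ka_jc_{k,j}$, so (6) becomes $a_jc_{k,j}\ge a_k$.

**Theorem 1.** For every schedule,
$$\mathcal G(\omega)=\max\big\{t_{N-1}^2\ \big|\ (Z_k)\text{ is a chain for }\omega,\ \ r_{-1}^2+t_{-1}^2\le1\big\}. \tag{8}$$
This is a convex program in the variables $r_k^2,t_k^2$. The supremum (3) is unchanged if $\mathcal U$ is required to be a polytope. Deleting entries of $\omega$ other than the last does not increase $\mathcal G$.

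**PROOF.** The left side of (6) is concave in the squared variables, since geometric means are concave. The case $j=k-1$ gives $|Z_k|_{\omega_k}\le|Z_{k-1}|_{\omega_k}$, so the feasible set is compact.

*Upper bound.* For $k\ge0$, let $\mathbf u^k$ consist of the applied inputs $u_0,\dots,u_{k-1}$ followed by the solution of (2) at instant $k$. It minimizes $|Z(\cdot)|_{\omega_k}^2$ over the admissible sequences that begin with $u_0,\dots,u_{k-1}$. This convex set contains $\mathbf u^j$ for all $j\ge k-1$. By Lemma 1 and (4), the points $Z(\mathbf u^k)/\sqrt{F(x_0)}$ are feasible in (8). Their objective value is $F(x_N)/F(x_0)$.

For the lower bound we construct designs from a feasible chain.

*i.) Reduction to strict inequalities.* Suppose first that consecutive weights are distinct. In (7), take $\omega_{-1}\ne\omega_0$, $a_{-1}$ small, and $1<a_k/a_{k-1}<c_{k,k-1}$. This gives a feasible chain for which (6) is strict whenever $j\ne k$. By convexity, such chains are dense in the feasible set. We fix one of them.

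*ii.) A limiting problem.* Let $\eta>0$ and $\epsilon\ge0$. Up to stage $N-1$ the state is $s=(s_{-1},\dots,s_{N-2})$. At stage $k\le N-2$, a scalar input in $[-1,1]$ is added to $s_k$. At stage $N-1$ the input is $\lambda=(\lambda_{-1},\dots,\lambda_{N-1})$, constrained by $\sum_j|\lambda_j|\le1$. The terminal state is $(y,g_{-1},\dots,g_{N-2})$, where
$$y=\sum_jt_j\lambda_j,\qquad g_i=\eta^{-2}(s_i-m_i)+\eta\,m_{i+1},\qquad m_i=\sum_{j\ge i}\lambda_j .$$
Take $P_N=I$, $Q_k=\epsilon I$, and $R_k=\epsilon$ for $k\le N-2$. Take $R_{N-1}=\mathbf r\mathbf r^T+\epsilon I$, where $\mathbf r=(r_{-1},\dots,r_{N-1})$.

Let $\epsilon=0$ and start from $s=(1,0,\dots,0)$. Suppose that at instant $k$ we have $s_i=1$ for all $i<k$. Consider the plan with $\lambda$ equal to the unit vector $e_k$, with $s_k=1$ if $k\le N-2$, and with $s_i=0$ for $i>k$. It yields $g_i=\eta$ for $i<k$ and $g_i=0$ for $i\ge k$. The derivatives of the cost with respect to the undecided $s_i$ therefore vanish. Half its derivative with respect to $\lambda_j$ is
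$$D_j=\langle Z_k,Z_j\rangle_{\omega_k}-\omega_k\eta^{-1}\big(\min(j,k-1)+2\big)+\omega_k\eta^2\big(\min(j,k)+1\big).$$

Fix $\eta$ small enough that, for every $k$, $D_k<D_j<0$ for all $j\ne k$. Negativity follows from the term in $\eta^{-1}$. The same term gives $D_k<D_j$ for $j<k-1$, and strictness of (6) gives it for the remaining $j$.

Hence $e_k$ is the only minimizer of $\sum_jD_j\lambda_j$ over the input set. By convexity, the plan is optimal and every optimal plan has $\lambda=e_k$. The undecided $s_i$ are then determined by $g_i=0$, so the solution is unique. By induction on $k$, the closed loop ends with squared terminal norm $t_{N-1}^2+N\eta^2$.

*iii.) Passing to designs.* For $\epsilon>0$, let $\alpha=1$ and
$$P_k=\operatorname{diag}(1,\eta^{-4},\dots,\eta^{-4})+(N+1-k)\epsilon I,\qquad k\le N-1.$$
For $k\le N-2$, (5) holds with zero input. For $k=N-1$ it holds with $\lambda=s_{-1}e_{-1}$, because $r_{-1}^2+t_{-1}^2\le1$. This input is admissible since $\|s\|_{P_{N-1}}\le1$ implies $|s_{-1}|\le1$.

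Scale the initial state by $(1+(N+1)\epsilon)^{-1/2}$. Lemma 2 then gives a design with polytopic $\mathcal U$ and $F(x_0)=1$. The input sets are fixed and compact, the costs are continuous in $\epsilon$ and the state, and the limiting problems have unique solutions. By induction on $k$, the closed loop converges to that of ii.) as $\epsilon\to0$. Thus $\mathcal G(\omega)\ge t_{N-1}^2$.

*iv.) Repeated and deleted weights.* Idle stages with $A_k=I$, $B_k=0$, $Q_k=\epsilon I$, $R_k=\epsilon$ can be inserted anywhere before the last stage. In iii.), $N$ and $k$ then count all stages. An idle stage leaves the state unchanged whatever the weight, and its cost vanishes with $\epsilon$. The lower bound obtained for a schedule therefore survives the insertion of arbitrary weights before its last entry.

Finally, if $\omega_k=\omega_{k+1}$, adding the inequalities (6) for $(k,k+1)$ and $(k+1,k)$ gives $Z_k=Z_{k+1}$. Deleting index $k$ leaves a chain for the shorter schedule with the same objective value. This proves (8) for all schedules, and with it the claim about deletion. □

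### 3.2 Lowering the Weight

We first show that a monotone stretch of a schedule obeys the same inequality as a single jump.

**Lemma 3.** If $\omega_i,\dots,\omega_k$ is monotone, $0\le i\le k$, then every chain satisfies $\langle Z_k,Z_i-Z_k\rangle_{\omega_k}\ge0$.

**PROOF.** Exchanging $r$ with $t$ and inverting all weights preserves (6), so we may assume that the weights are nonincreasing. For $i<j\le k$, let $(\Delta r_j,\Delta t_j)=Z_j-Z_{j-1}$. By (6),
$$r_j\Delta r_j+\omega_jt_j\Delta t_j\le0\le r_{j-1}\Delta r_j+\omega_{j-1}t_{j-1}\Delta t_j. \tag{9}$$
Subtracting gives $|Z_j-Z_{j-1}|_{\omega_j}^2\le(\omega_{j-1}-\omega_j)t_{j-1}\Delta t_j$. So either $Z_j=Z_{j-1}$, or both $t_{j-1}$ and $\Delta t_j$ are positive. If $t_i=0$, all the points coincide and we are done.

Otherwise $t_j>0$ for $i\le j\le k$. With $q_j=r_j/(\omega_jt_j)$, (9) reads
$$\Delta t_j+q_j\Delta r_j\le0\le\Delta t_j+q_{j-1}\Delta r_j .$$
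If $Z_j\ne Z_{j-1}$, this forces $\Delta r_j<0$ and $q_j\ge q_{j-1}$. If $Z_j=Z_{j-1}$, then $q_j\ge q_{j-1}$ because $\omega_j\le\omega_{j-1}$. Hence $\Delta t_j+q_k\Delta r_j\le0$ for all $i<j\le k$. Sum over $j$ and multiply by $\omega_kt_k$. □

**Theorem 2.** Let $\omega$ be nonincreasing and $w=\max(1,\omega_0)$. Then $\omega$ is safe if and only if
$$\omega_{N-1}\ge\frac{w^2}{4w-2}. \tag{10}$$
In particular, a constant weight is safe if and only if it is at least $1/2$.

**PROOF.** Write $w'=\omega_{N-1}$ and assume (10). By Theorem 1, prepending $w$ does not decrease the gain, so we may suppose $\omega_0=w$. Take a chain feasible in (8). By (6),
$$t_0^2-t_{-1}^2\le2t_0(t_0-t_{-1})\le\frac2wr_0(r_{-1}-r_0)\le r_{-1}^2-\frac{2w-1}{w^2}r_0^2 .$$
In the same way, Lemma 3 and (10) give
$$t_{N-1}^2-t_0^2\le\frac2{w'}r_{N-1}(r_0-r_{N-1})\le\frac{r_0^2}{2w'}\le\frac{2w-1}{w^2}r_0^2 .$$
Adding the two yields $t_{N-1}^2\le r_{-1}^2+t_{-1}^2\le1$.

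Now suppose that (10) fails. If $w'<1/2$, it suffices by Theorem 1 to treat the one-step schedule $(w')$. Consider the scalar unconstrained Riccati design with
$$B=P=\alpha=1,\qquad R=\frac{w'}{1-2w'},\qquad A^2=(1-Q)(1+1/R).$$
It gives $F(x_1)/F(x_0)=(1-Q)/(4w'(1-w'))$, which exceeds one for small $Q>0$.

If $w'\ge1/2$, then $w=\omega_0>1$ and $w'<w/2$, and it suffices to treat the schedule $(w,w')$. For small $\tau>0$, let $t>1$ solve $w't(t-1)=w^2\tau^2/4$, and put
$$Z_{-1}=\frac{1+w\tau^2}{1+\tau^2}(\tau,1),\qquad Z_0=(w\tau,1),\qquad Z_1=(w\tau/2,\,t).$$
Then (6) holds with equality for $(k,j)=(0,-1)$ and $(1,0)$. For $(0,1)$ its left side is $w^2\tau^2\big(w/(4w')-1/2\big)+O(\tau^4)>0$. So this is a chain, and
$$\frac{t^2}{|Z_{-1}|_1^2}=1+\Big(\frac{w^2}{2w'}-(2w-1)\Big)\tau^2+O(\tau^4)>1 .$$
Rescaling and applying (8) completes the proof. □

**Remark 1.** The speed of the decrease plays no role in (10). A weight of $1$ may be lowered to $1/2$, and a weight of $2+\sqrt2$ to $1$. A weight $\omega_0\ge1$ may be lowered by a total factor of $4-2/\omega_0$ and no more, however gradually. The constant $1/2$ recalls the lower gain margin of continuous-time linear quadratic regulators [13].

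For initial states outside $\Omega$, Theorem 2 and Lemma 1 sharpen the conditions of [9] in the present setting. Let $\gamma=\alpha\lambda_{\min}(P^{-1/2}QP^{-1/2})$ and $M=N-k$.

**Corollary 1.** Let Assumptions 1–2 hold and $\omega_k\ge1/2$. The solution of (2) ends in $\Omega$ under either of the following conditions.

(a) Its optimal cost is at most $M\gamma+\omega_k\alpha$.

(b) Some admissible sequence from $x_k$ has running cost $L$ and terminal value $F=\rho\alpha$ with $\rho<1$, and
$$\omega_k\ge\frac{1}{(1-\sqrt\rho)\alpha}\ \max_{r\ge\sqrt{M\gamma}}r(\sqrt L-r). \tag{11}$$

If (11) is replaced by $\omega_k\ge L/(4(1-\sqrt\rho)\alpha)$, condition (b) is sufficient for every $\omega_k>0$.

**PROOF.** Let the solution have running cost $r^2$ and terminal value $t^2>\alpha$. By the principle of optimality, it is the closed loop of a constant schedule. By Theorem 2, none of its states lies in $\Omega$, so $r^2>M\gamma$. This contradicts (a). Lemma 1 gives
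$$\omega_k(1-\sqrt\rho)\alpha<\omega_kt(t-\sqrt{\rho\alpha})\le r(\sqrt L-r),$$
which contradicts (11). The last claim uses only this display and $r(\sqrt L-r)\le L/4$. □

For $L\ge M\gamma$, the right side of (11) never exceeds the weight $(L-M\gamma)/((1-\rho)\alpha)$ of [9,14]. Indeed, $r(\sqrt L-r)\le(L-r^2)/2$ and $1-\sqrt\rho\ge(1-\rho)/2$. The ratio of the two weights tends to $(1+\sqrt\rho)/4$ as $L/(M\gamma)\to\infty$.

## 4 Fluctuating Weights

A weight that is recomputed online need not be monotone. We now consider schedules with values in a band $[\omega_-,\omega_+]$, and write
$$b=\ln(\omega_+/\omega_-)>0,\qquad C=\max(1,1/\omega_-).$$
The *alternating* schedule has $\omega_k=\omega_-$ for even $k$ and $\omega_k=\omega_+$ for odd $k$.

### 4.1 Growth Rate with Input Constraints

A schedule *consists of $p$ runs* if there are indices $0=k_0\le\dots\le k_p=N-1$ such that it is monotone on each $\mathbb Z_{[k_{i-1},k_i]}$. Every schedule consists of $N-1$ runs.

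**Theorem 3.** A schedule in the band that consists of $p$ runs satisfies
$$\mathcal G(\omega)\le C\cosh^{2p+2}(b/4). \tag{12}$$
The alternating schedule satisfies
$$\mathcal G(\omega)\ge\frac1{2\sqrt{\omega_+}}\cosh^{2N-2}(b/4). \tag{13}$$
Consequently, for fixed $\omega_-$ and widths $b=b_N$, the largest gain in the band is bounded in $N$ if and only if $b_N\sqrt N$ is bounded.

**PROOF.** Let $\bar\omega=\sqrt{\omega_-\omega_+}$. Suppose that $Z=(r,t)$ and $Z'$ satisfy $\langle Z,Z'-Z\rangle_w\ge0$ for some $w$ in the band. By Cauchy–Schwarz,
$$|Z|_w^4\le(r^2+w^2t^2/\bar\omega)\,|Z'|_{\bar\omega}^2 .$$
With $\nu=\bar\omega/w\in[e^{-b/2},e^{b/2}]$, we also have the Kantorovich inequality
$$|Z|_{\bar\omega}^2\,(r^2+w^2t^2/\bar\omega)=|Z|_w^4+(\nu+\nu^{-1}-2)\,wr^2t^2\le\cosh^2(b/4)\,|Z|_w^4 .$$
Together these give $|Z|_{\bar\omega}\le\cosh(b/4)|Z'|_{\bar\omega}$. In a chain feasible for (8), this applies to the pair $(Z_0,Z_{-1})$ and, by Lemma 3, to the two ends of each run. Since $|Z_{-1}|_{\bar\omega}^2\le\max(1,\bar\omega)$ and $\bar\omega t_{N-1}^2\le|Z_{N-1}|_{\bar\omega}^2$, we obtain (12).

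For (13), use (7) with $\omega_{-1}=1$, $a_{-1}=2^{-1/2}$ and $a_k=c_{k,k-1}a_{k-1}$. The $a_k$ are nondecreasing, so this is a feasible chain. Its objective value is $a_{N-1}^2/\sqrt{\omega_{N-1}}$, and $c_{k,k-1}=\cosh(b/4)$ for $k\ge1$.

Finally, with $p=N-1$ the right side of (12) is at most $Ce^{Nb^2/16}$. For $N\ge2$, the right side of (13) is at least $(1+(N-2)b^2/16)/(8\sqrt{\omega_-})$. This proves the last claim. □

### 4.2 Sharp Threshold without Input Constraints

Unconstrained designs tolerate much wider bands, although no band of fixed width gives a bounded gain. We need a bound on triangular truncation due to Mathias [10], whose short proof we include for block matrices.

**Lemma 4.** Let $Y$ have $n\times n$ blocks, with square diagonal blocks. Let $\Sigma(Y)$ be obtained by multiplying block $(i,j)$ by $\operatorname{sgn}(i-j)$. Then $\|\Sigma(Y)\|\le\frac2\pi(\ln n+2)\|Y\|$.

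**PROOF.** Let $\phi_q=(2q-1)\pi/n$, $q\in\mathbb Z_{[1,n]}$. For integers $d\ge1$,
$$\cot(\phi/2)\sin d\phi=1+2\sum_{h=1}^{d-1}\cos h\phi+\cos d\phi .$$
Since $\sum_q\cos h\phi_q=0$ for $0<h<n$, it follows that
$$\operatorname{sgn}(d)=\frac1n\sum_q\cot(\phi_q/2)\sin d\phi_q,\qquad|d|<n .$$
Multiplying block $(i,j)$ by $e^{\pm\mathrm i(i-j)\phi}$ is a unitary similarity. Multiplying it by $\sin((i-j)\phi)$ therefore does not increase the norm. It remains to note that
$$\frac1n\sum_q|\cot(\phi_q/2)|\le\frac4\pi\sum_{q\le n/2}\frac1{2q-1}\le\frac2\pi(\ln n+2).\qquad\square$$

**Theorem 4.** (a) If $\vartheta=b(\ln(N+1)+4)/\pi^2<1$, every schedule in the band satisfies
$$\mathcal G_u(\omega)\le\frac C{1-\vartheta^2}. \tag{14}$$

(b) Let $0<b'<b$ and $\delta=e^{-\pi^2/b'}$. For every $N$ there are an unconstrained Riccati design and $x_0\in\Omega\setminus\{0\}$ for which the alternating schedule gives
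$$\frac{F(x_N)}{F(x_0)}\ge\frac{e^{(b-b')/2}-1}{C\,e^{b'/2}(\omega_+-\omega_-)}\ \delta\,e^{4N\delta}. \tag{15}$$

(c) Fix $\omega_-$ and let $b=c/\ln N$. As $N\to\infty$, the supremum of $\mathcal G_u$ over the band stays bounded if $c<\pi^2$, and grows faster than every power of $N$ if $c>\pi^2$.

**PROOF.** Let $\zeta=(\zeta_0,\dots,\zeta_N)$ describe the trajectory with initial state $\zeta_0x_0$ and inputs $u_k=\zeta_{k+1}$. Its running cost and its terminal value of $F$ are quadratic forms in $\zeta$, with matrices $\mathsf L\succ0$ and $\mathsf F\succeq0$.

Suppose that $\mathsf L+\omega_k\mathsf F=T^TT$ with $T$ block lower triangular. At instant $k$, the blocks $\zeta_0,\dots,\zeta_k$ are fixed, and (2) is solved by making blocks $k+1,\dots,N$ of $T\zeta$ zero. Block $k+1$ does not depend on later inputs. The closed-loop sequence therefore satisfies
$$\zeta_0=1,\qquad(T\zeta)_{k+1}=0. \tag{16}$$

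*Part (a).* Let $\mathcal I=[\ln\omega_-,\ln\omega_+]$. Starting from a block lower triangular factor of $\mathsf L+\omega_-\mathsf F$, define $T(\sigma)$ on $\mathcal I$ by
$$\frac{dT}{d\sigma}=XT,\qquad X=\tfrac12\big(E+\Sigma(E)\big),\qquad E=e^\sigma T^{-T}\mathsf FT^{-1}.$$
The matrix $X$ is block lower triangular and $X+X^T=E$. Hence $T$ stays block lower triangular and $T^TT=\mathsf L+e^\sigma\mathsf F$. This identity bounds $T$ and $T^{-1}$, so the solution exists on all of $\mathcal I$.

It also gives $0\preceq E\preceq I$, and hence $\|E-\frac12I\|\le\frac12$. Since $\Sigma(I)=0$, Lemma 4 yields
$$\|X-\tfrac14I\|\le\frac14\Big(1+\frac2\pi\big(\ln(N+1)+2\big)\Big)\le\frac{\pi\vartheta}{2b}.$$

Let $\zeta$ be the closed-loop sequence and $v(\sigma)=e^{-\sigma/4}T(\sigma)\zeta$. Then $\|dv/d\sigma\|\le\frac{\pi\vartheta}{2b}\|v\|$. By (16), block $v_{k+1}$ vanishes at $\sigma=\ln\omega_k\in\mathcal I$. Wirtinger's inequality, applied on each side of this zero, gives
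$$\int_{\mathcal I}\|v_{k+1}\|^2\le\Big(\frac{2b}\pi\Big)^2\int_{\mathcal I}\Big\|\frac{dv_{k+1}}{d\sigma}\Big\|^2 .$$
Summing over $k$, we obtain $(1-\vartheta^2)\int_{\mathcal I}\|v\|^2\le\int_{\mathcal I}|v_0|^2$. Thus, for some $\sigma\in\mathcal I$,
$$(1-\vartheta^2)\|T(\sigma)\zeta\|^2\le|(T(\sigma)\zeta)_0|^2 .$$
On the left, $\|T(\sigma)\zeta\|^2\ge e^\sigma F(x_N)$. The right side is the optimal cost at instant $0$ under weight $e^\sigma$, which is at most $\max(1,e^\sigma)F(x_0)$ by (4). This proves (14).

*Part (b).* We use complex coordinates, identifying $\mathbb C$ with $\mathbb R^2$. On the open unit disk, define
$$f(z)=e^{b/4}\exp\Big(\frac{\mathrm ib'}\pi\operatorname{artanh}z\Big).$$
Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, we have $e^{(b-b')/2}\le|f|^2\le e^{(b+b')/2}$.

Let $T$ be the lower triangular Toeplitz matrix of size $N+1$ formed from the Taylor coefficients of $f$. Its inverse is formed in the same way from $1/f$. These matrices are compressions of multiplication operators on the Hardy space $H^2$, so $\|T\|\le\sup|f|$ and $\|T^{-1}\|\le\sup|1/f|$. Put
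$$\mathsf F=\frac{T^*T-I}{\omega_+-\omega_-},\qquad\mathsf L=\frac{\omega_+I-\omega_-T^*T}{\omega_+-\omega_-}.$$
Then
$$\mathsf L\succ0,\qquad\mathsf F\succeq\frac{e^{(b-b')/2}-1}{\omega_+-\omega_-}I,\qquad\mathsf L+\omega_-\mathsf F=I,\qquad\mathsf L+\omega_+\mathsf F=T^*T. \tag{17}$$

To realize these forms, write $\mathsf L=S^*S$ with $S$ lower triangular, and let $y=S\zeta$. The state at stage $k$ is $(y_0,\dots,y_k)$, and the unconstrained input $y_{k+1}$ is appended to it. With $Q_k=I/N$ and $R_k=(k+1)/N$, the running cost is $\|y\|^2=\zeta^*\mathsf L\zeta$. Take $P_N=S^{-*}\mathsf FS^{-1}$ and obtain the other $P_k$ from the Riccati recursion, so that (5) holds.

Lemma 2 gives an unconstrained Riccati design. We start it from $y_0=S_{00}$, that is, $\zeta_0=1$, and set $\alpha=F(x_0)$. By (17),
$$F(x_0)=\min_{\zeta_0=1}\zeta^*(\mathsf L+\mathsf F)\zeta\le C. \tag{18}$$

Fixing $y_0,\dots,y_k$ is the same as fixing $\zeta_0,\dots,\zeta_k$, so (16) applies. Under the alternating schedule it gives $\zeta_j=0$ for odd $j$, and $(T\zeta)_j=0$ for even $j\in\mathbb Z_{[2,N]}$. In particular, the polynomial $\hat\zeta(z)=\sum_j\zeta_jz^j$ is even. The even part of $f\hat\zeta$ is therefore $e^{b/4}h\hat\zeta$, where
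$$h(z)=\cos\Big(\frac{b'}\pi\operatorname{artanh}z\Big),\qquad|h|\le e^{b'/4}.$$
It follows that
$$h(z)\hat\zeta(z)=1+\sum_{j>N}d_jz^j,\qquad\sum_{j>N}|d_j|^2\le e^{b'/2}\|\zeta\|^2 .$$
The function $h$ vanishes at $z_0=\tanh(\pi^2/(2b'))=(1-\delta)/(1+\delta)$. Evaluating there and using Cauchy–Schwarz gives
$$e^{b'/2}\|\zeta\|^2\ge(1-z_0^2)\,z_0^{-2(N+1)}\ge\delta e^{4N\delta}.$$
Since $F(x_N)=\zeta^*\mathsf F\zeta$, (17) and (18) yield (15).

*Part (c).* If $c<\pi^2$, then $\vartheta\to c/\pi^2<1$ and (14) applies. If $c>\pi^2$, take $b'=c'/\ln N$ with $\pi^2<c'<c$. The fraction on the right of (15) tends to a positive limit, while $\delta=N^{-\pi^2/c'}$ and $N\delta=N^{1-\pi^2/c'}$. □

**Remark 2.** The logarithm in (a) reflects the known sensitivity of Cholesky factors [4]. The additional difficulty here is that the closed loop takes each row of (16) from a different factor. As in Kadec's $1/4$ theorem [7], every row is perturbed by its own amount, and the use of Wirtinger's inequality for such perturbations is familiar from irregular sampling [5]. The case $c=\pi^2$ is not settled here.

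## 5 Numerical Example

Both ways of violating (10) cause failures in small Riccati designs with inactive constraints. In the following, $\alpha=1$ and $\mathcal U=[-3,3]$.

First consider the damped oscillator
$$A=\begin{bmatrix}0.9&0.3\\-0.3&0.9\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}0.145&-0.135\\-0.135&0.505\end{bmatrix},\quad R=1,$$
whose Riccati solution is $P=I$. Let $N=2$ and $x_0=(1,0)\in\Omega$. With $\nu=\omega_0/(1+\omega_0)$, the closed loop is
$$x_1=(0.9,\,s),\qquad s=-\frac{0.1785+0.243(\omega_0-\nu)}{1.505+0.09\,\omega_0+0.81\,\nu},\qquad x_2=\Big(0.81+0.3s,\ \frac{0.9s-0.27}{1+\omega_1}\Big).$$

| $(\omega_0,\omega_1)$ | $u_0$ | $u_1$ | $F(x_2)$ |
|---|---|---|---|
| $(1,1)$ | $0.150$ | $0.203$ | $0.626$ |
| $(99,99)$ | $-1.839$ | $2.173$ | $0.029$ |
| $(99,1)$ | $-1.839$ | $1.098$ | $1.233$ |

The third schedule misses $\Omega$, although neither of its weights is smaller than in the first. The large initial weight sends the state out of $\Omega$ in preparation for a strong final input, which the reduced weight no longer justifies.

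Next consider the scalar design $A=2$, $B=P=1$, $Q=1/2$, $R=1/7$, for which $\gamma=1/2$. Let $N=1$ and $x_0=0.7$. The Riccati feedback reaches $x_1=0.175$ with running cost $L=0.459<\gamma$, so the rule in [14, Eq. (7)] permits a weight close to zero.

For $\omega_0=0.05$, the optimal cost is $0.318\le\gamma+\omega_0\alpha$, which places $x_0$ in the estimate [14, Eq. (6)]. Nevertheless $x_1=1.037\notin\Omega$. A lower limit on the weight therefore cannot be omitted from Corollary 1(a), although we do not claim that $1/2$ is the least such limit. The last rule of Corollary 1 certifies the weight $\omega_0=0.14$, which gives $x_1=0.707\in\Omega$.
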